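\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ft}{\mathbb{F}_2}

\title{Proper Learning of Quantum Finite Automata\\ from Acceptance Probabilities Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure-once one-way quantum finite automaton (MO-1QFA) can be learned in polynomial time from an oracle that reveals its state vector. Its acceptance function can also be learned, as a weighted automaton, from acceptance probabilities and equivalence queries. We show that turning this function back into a quantum automaton is intractable, even if the learner may use arbitrary quantum channels and many more states than the target. There are two main results. (1) Over a one-letter alphabet, it is NP-hard to distinguish acceptance functions of $n$-state MO-1QFA from functions that no one-way quantum automaton of any finite size computes exactly. Hence no deterministic polynomial-time learner outputs an equivalent one-way quantum automaton unless $\mathrm{P}=\mathrm{NP}$. (2) Over a two-letter alphabet, it is NP-hard to distinguish them from functions that no one-way quantum automaton with $2^{n^c}$ states approximates within a given inverse-polynomial error, on average over a samplable distribution of words of polynomial length. Hence approximate learning by such automata in time polynomial in the target size, the word length and $1/\varepsilon$ is impossible unless $\mathrm{NP}=\mathrm{RP}$.
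\end{abstract}

\section{Introduction}

In \emph{model learning} one tries to build an automaton for a black box by asking questions about it. Angluin \cite{Ang87} showed that membership and equivalence queries suffice to learn deterministic finite automata in polynomial time. For probabilistic automata, Tzeng \cite{Tze92} used a stronger oracle, which returns the distribution of the internal state. Weighted automata over a field need no such oracle: they are learnable from the values of their function together with equivalence queries \cite{BV96,BBBKV}.

Qiu \cite{Qiu24} began the study of model learning for quantum finite automata (QFA). He treated the measure-once model (MO-1QFA) of Moore and Crutchfield \cite{MC00} and the measure-many model (MM-1QFA) of Kondacs and Watrous \cite{KW97}. His algorithms run in polynomial time and return an equivalent QFA. They use an \emph{amplitude distribution} oracle $\boldsymbol{AD}$, which discloses the whole state vector after any word. An experimenter who sees only acceptance and rejection does not have this information. Qiu therefore asked whether membership and equivalence queries could be used instead, whether the algorithms for weighted automata could be applied, and how weak the oracle can be made.

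There is a natural plan for answering these questions. The acceptance function of an $n$-state MO-1QFA is computed by a weighted automaton of dimension $n^2$. One can learn that automaton first, and then look for quantum operations that reproduce it. Chu \cite[Chapter~6]{Chu24} follows a plan of this kind, with numerical optimization in the second step. One could hope to make the second step efficient by allowing more states, a more general quantum model, or a small error.

We prove that these three relaxations, even taken together, do not give a polynomial-time algorithm under standard assumptions. We call a learner \emph{proper} if it outputs any one-way quantum automaton, with arbitrary quantum channels as transitions. Our targets are MO-1QFA with rational amplitudes, and we hand the learner a weighted automaton for the exact acceptance function $f$.
\begin{enumerate}
\item[(1)] \emph{Exact learning, one letter} (Theorem~\ref{thm:exact}). It is NP-hard to tell whether $f$ comes from an $n$-state MO-1QFA or from no one-way quantum automaton at all.
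\item[(2)] \emph{Approximate learning, two letters} (Theorems~\ref{thm:gap} and~\ref{thm:approx}). It is NP-hard to tell whether $f$ comes from an $n$-state MO-1QFA or is at inverse-polynomial distance from every one-way quantum automaton with at most $2^{n^c}$ states. The distance is an average over a samplable distribution on words of polynomial length. Thus the target has $O(\log n)$ qubits of memory, and the hypothesis may have $n^c$.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, then, no oracle that can be simulated efficiently from the acceptance function can replace $\boldsymbol{AD}$ in a polynomial-time proper learner. This covers single runs of the device, exact probabilities, and equivalence queries for the acceptance function. The obstacle is computational, because polynomially many queries determine $f$ completely.

We next recall the closest earlier results. Hardness that depends on the form of the hypothesis goes back to Pitt and Valiant \cite{PV88}. Stark \cite{Sta18} proved that finding a quantum model of \emph{minimum} dimension for measurement data is NP-hard. Such a result does not exclude learning with extra states, since a table of polynomial size always has a model of polynomial dimension. Juba \cite{Jub09} based the hardness of learning quantum sources from random samples on noisy parities; in our setting the behaviour is completely known. Huang, Flammia and Preskill \cite{HFP22} distinguish predicting a device from describing its operations, and their lower bounds concern the information that experiments supply. Fanizza, Lumbreras and Winter \cite{FLW24} constructed stochastic processes of finite linear dimension that have no finite-dimensional quantum model. We know of no earlier hardness result for finding a quantum automaton of unrestricted size for a known acceptance function.

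Both proofs relate quantum automata to sums of squares with few Fourier terms. For related correspondences see \cite{FSP16,KLW15}. As in the theorem of Atserias and M\"uller on resolution \cite{AM20}, a witness for an NP problem supplies a short certificate for a statement that can be written down without the witness. The lower bound in (1) adapts Scheiderer's local obstruction to semidefinite representations \cite{Sch18}. The lower bound in (2) draws on linear sketching \cite{LNW14,HLY19} and on Grigoriev's bound for parity equations \cite{Gri01}. Further credits are given where the ideas are used.

Section~2 fixes the models and converts sums of squares into automata. Sections~3 and~4 prove the two results and are independent of each other. Section~5 lists what remains open.

\section{Preliminaries on QFA and learners}

\subsection{Quantum and weighted automata}

An \emph{MO-1QFA} over $\Sigma$ has a set $Q$ of $n$ basis states, a unit vector $\psi_0\in\mathbb{C}^Q$, a unitary $U(a)$ for each $a\in\Sigma$, and a set $Q_a\subseteq Q$ of accepting states with projector $P$. Its \emph{acceptance function} is
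\[
f(w_1\cdots w_t)=\|P\,U(w_t)\cdots U(w_1)\psi_0\|^2 .
\]

A \emph{general 1QFA} with $N$ states has an $N\times N$ density matrix $\rho$, a completely positive trace-preserving map $\Lambda_a$ for each letter, and a matrix $0\preceq E\preceq I$. Its acceptance function is
\[
h(w)=\tr\big(E\,\Lambda_w(\rho)\big),\qquad \Lambda_w=\Lambda_{w_t}\circ\cdots\circ\Lambda_{w_1}.
\]
We write $\Lambda^*$ for the adjoint of $\Lambda$. With polynomial overhead, this model contains MO-1QFA, MM-1QFA, Latvian QFA, one-way QFA with classical states, and probabilistic automata \cite{AY21}.

An automaton is \emph{rational} if its entries lie in $\mathbb{Q}(i)$, and its \emph{size} is then the bit length of its description.

A \emph{weighted automaton} (WA) computes a function $\beta^{\mathsf T}A_{w_t}\cdots A_{w_1}\alpha$, with vectors and matrices over $\mathbb{Q}(i)$. A rational general 1QFA with $N$ states is a WA of dimension $N^2$. Given two WA, one can decide in polynomial time whether they compute the same function, and find a shortest counterexample if they do not \cite{Tze92b}.

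\subsection{Oracles and learners}

The oracle $\boldsymbol{AP}$ returns the exact acceptance probability $f(w)$. The oracle $\boldsymbol{EQ}$ receives a WA, for example a rational general 1QFA. It either confirms that this WA computes $f$ or returns a shortest counterexample.

\begin{definition}\label{def:learner}
The target is a rational MO-1QFA. A learner is given $n$, $Q_a$, a bound $S$ on the size of the target, and the oracles $\boldsymbol{AP}$ and $\boldsymbol{EQ}$. It outputs a rational general 1QFA, with acceptance function $h$ and any number of states.
\begin{itemize}
\item An \emph{exact learner} runs in time polynomial in $S$ and achieves $h=f$.
\item An \emph{approximate learner} also receives $L$, $\varepsilon$, and samples from a distribution $\mu$ on $\Sigma^L$. It runs in time polynomial in $S$, $L$ and $1/\varepsilon$, and achieves $\Ex_{w\sim\mu}|h(w)-f(w)|\le\varepsilon$.
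\end{itemize}
A randomized learner must succeed with probability at least $2/3$.
\end{definition}

Both oracles can be simulated in polynomial time from a WA for $f$. An MO-1QFA is equivalent to an MM-1QFA with twice as many states that halts only at the end-marker. So our lower bounds apply to learning MM-1QFA as well.

\subsection{From sums of squares to MO-1QFA}

Let $G$ be a torus or a group $\Ft^D$. A \emph{polynomial} on $G$ is an integer combination of characters. On a torus this is a Laurent polynomial in the coordinates.

Each reduction starts from an instance with a size parameter $m\ge2$. The constants hidden in $m^{O(1)}$ are absolute: they depend neither on the instance nor on its witness. A polynomial is \emph{short} if its number of terms, the bit length of its coefficients and, on a torus, its exponents are bounded by $m^{O(1)}$. A \emph{short sum of squares} is a sum of $m^{O(1)}$ terms $\lambda|p|^2$, where $p$ is short and $\lambda\geq 0$ is an integer with $m^{O(1)}$ bits.

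By the four-square theorem and padding with zeros, a short sum of squares has the form
\begin{equation}\label{eq:sos}
F(u)=\|C\chi(u)\|^2,\qquad \chi(u)=(\chi_1(u),\dots,\chi_s(u))^{\mathsf T}.
\end{equation}
Here the $\chi_j$ are characters, $s$ is a perfect square, and $C$ is an integer $s\times s$ matrix with entries of absolute value at most $A$. The integers $s=m^{O(1)}$ and $A=2^{m^{O(1)}}$ can be fixed in advance as functions of $m$.

\begin{proposition}\label{prop:build}
Let $F$ be as in \eqref{eq:sos}. There are a unitary representation $U$ of $G$ of dimension $4s^2+2s$ and a unit vector $\psi_0$ such that
\[
\|P\,U(u)\psi_0\|^2=F(u)/(s^3A^2),
\]
where $P$ projects on the first $s$ coordinates. Moreover,
\[
U(u)=O\operatorname{diag}(\chi_1(u),\dots,\chi_s(u),1,\dots,1)\,O^{\mathsf T},
\]
and $O$ and $\psi_0$ have rational entries with $O(\log (2sA))$ bits.
\end{proposition}

\begin{proof}
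The integer matrix $s^2A^2I-C^{\mathsf T}C$ is symmetric and diagonally dominant. It is therefore a nonnegative integer combination of at most $s^2$ matrices of the forms $e_ie_i^{\mathsf T}$ and $(e_i\pm e_j)(e_i\pm e_j)^{\mathsf T}$. By the four-square theorem it equals $C'^{\mathsf T}C'$ for an integer matrix $C'$ with $4s^2$ rows. Put
\[
V=\frac1{sA}\begin{pmatrix}C\\ C'\end{pmatrix},\qquad
O=\begin{pmatrix}V& I-VV^{\mathsf T}\\ 0&V^{\mathsf T}\end{pmatrix}.
\]
Then $V^{\mathsf T}V=I$, so $O$ is orthogonal. Take $\psi_0=O(e_1+\dots+e_s)/\sqrt s$. The first $s$ coordinates of $U(u)\psi_0$ form the vector $C\chi(u)/(sA\sqrt s)$.
\end{proof}

The dimension, the accepting set and the normalization depend only on $s$ and $A$. Hence a reduction can write down the acceptance function without knowing the squares.

\section{Exact learning of unary MO-1QFA}

We reduce from the following problem: given a graph on $V=\{1,\dots,m\}$ with $m=2k$, decide whether it has a vertex cover of size $k$. This is NP-complete. Indeed, in any vertex cover instance the budget can be made half the number of vertices by adding isolated vertices, or by adding disjoint triangles and raising the budget by two for each.

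The idea is as follows. The single letter acts as a dense rotation of a torus. In the torus we place one circle through the identity for every union of edges. A vertex cover of size $k$ yields a short polynomial that vanishes on all these circles except one, and has a zero of order exactly $k$ on the remaining circle. On the circles, its squared modulus does not depend on the cover. Conversely, any quantum automaton yields a smooth function with the same vanishing properties, and its Taylor polynomial exhibits a cover.

Let $G$ be the torus with coordinates $q,v,z_1,\dots,z_m$ of modulus one. Write
\[
(q)_t=\prod_{i=1}^t(1-q^i),\qquad [t]!=(q)_t/(1-q)^t\in\mathbb{Z}[q].
\]
For $T\subseteq V$ put
\[
z_T=\prod_{j\in T}z_j,\qquad D_T=\prod_{i=1}^{|T|}(z_T-q^i),\qquad B_T=(z_T-1)D_T .
\]
Let $\Gamma(j)$ be the set of neighbours of $j$, and put $C_j=(z_j-1)D_{\Gamma(j)}$. All these polynomials are short.

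\begin{algo}[Reduction from vertex cover]\label{alg:one}\leavevmode
\begin{enumerate}
\item Compute
\[
\Pi=\sum_{j\in V}\big(|B_{\{j\}}|^2+|C_j|^2\big),\quad r=(-q)^{-k}\,\overline{[m]!},\quad
\Phi=rD_V+\overline{rD_V},\quad y=|v-1|^2 .
\]
\item Put $F=K\Pi+y^2+2y\Phi$, where $K=2^{m^{c_0}}$ and $c_0$ is a sufficiently large absolute integer constant.
\item Factor each of the first $m+2$ primes congruent to $1$ modulo $4$ as $\pi\bar\pi$ in $\mathbb{Z}[i]$. Let $\omega\in G$ have the numbers $\pi/\bar\pi$ as its coordinates.
\item Output a diagonal WA for $f(a^t)=F(\omega^t)/Z$. Here $Z=s^3A^2$, and $s,A$ are the bounds in \eqref{eq:sos} supplied by Proposition~\ref{prop:yes1} below.
\end{enumerate}
\end{algo}

The polynomial $F$ is short and the primes have polynomial magnitude, so the algorithm takes polynomial time. By unique factorization, no nontrivial character equals $1$ at $\omega$. Kronecker's theorem then shows that $\{\omega^t:t\ge0\}$ is dense in $G$.

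For $Y\subseteq V$, the \emph{circle of $Y$} is given by $z_j=q$ for $j\in Y$ and $z_j=1$ for $j\notin Y$. On it,
\begin{equation}\label{eq:circle}
z_T=q^{|T\cap Y|},\qquad B_T=0,\qquad D_T=(q)_{|T|}\,\mathbf 1[T\cap Y=\emptyset].
\end{equation}
Thus $\Pi=0$ on the circle of any union of edges, including $Y=\emptyset$. Since $|1-q|^2=-(1-q)^2/q$, we also have
\begin{equation}\label{eq:r}
r\,(q)_m=|1-q|^{2k}\,\big|[m]!\big|^2 .
\end{equation}
So $\Phi$ equals twice this quantity on the circle of $\emptyset$, and it vanishes on all other circles.

A \emph{derivation} is a list of $m^{O(1)}$ short polynomials, each of which is a combination, with short cofactors, of earlier members and of the \emph{axioms} $B_{\{j\}}$ and $C_j$.

\begin{proposition}\label{prop:derive}
If $p$ is the last member of a derivation and $c_0$ is large enough, then $K\Pi-|p|^2$ is a short sum of squares.
\end{proposition}

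\begin{proof}
Let the derivation be $p_1,\dots,p_M$, and put $S_t=\Pi+\sum_{i\le t}|p_i|^2$. Expanding the cofactors gives $p_t=\sum_l\lambda_lx_l$ with $m^{O(1)}$ terms. Here each $\lambda_l$ is a positive integer, and each $x_l$ is a signed monomial times an axiom or an earlier member. Let $W=2^{m^{O(1)}}$ bound $\sum_l\lambda_l$ in all steps. We use the identity
\[
\Big(\sum_l\lambda_l\Big)\sum_l\lambda_l|x_l|^2-|p_t|^2=\sum_{l<l'}\lambda_l\lambda_{l'}|x_l-x_{l'}|^2 .
\]
Monomials have modulus one, so each $|x_l|^2$ is one of the squares that make up $S_{t-1}$. It follows that
\[
W^2S_{t-1}-|p_t|^2=(W^2+1)S_{t-1}-S_t
\]
is a short sum of squares, with bounds independent of $t$. Multiply by $(W^2+1)^{M-t}$ and add over $t$. This shows that $(W^2+1)^M\Pi-S_M$ is a short sum of squares. It remains to take $K\ge(W^2+1)^M$.
\end{proof}

\begin{proposition}\label{prop:yes1}
If the graph has a vertex cover of size $k$, then $F$ is a short sum of squares.
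\end{proposition}

\begin{proof}
We begin with a \emph{division rule}. Let $T_1,T_2,T_3$ be disjoint subsets of $V$. Let $H(q,x_1,x_2,x_3)$ be a short Laurent polynomial such that $H(q,z_{T_1},z_{T_2},z_{T_3})$ vanishes on the circle of every $Y\subseteq V$. We claim that it is then a combination of $B_{T_1},B_{T_2},B_{T_3}$ with short cofactors.

To see this, clear negative exponents and divide $H$ successively by the monic polynomials $\prod_{j=0}^{|T_i|}(x_i-q^j)$. The remainder has degree at most $|T_i|$ in $x_i$ and vanishes on the grid $\prod_i\{1,q,\dots,q^{|T_i|}\}$ over $\mathbb{Q}(q)$. Hence it is zero. The divisions take $m^{O(1)}$ rounds. Each round raises the degree in $q$ by at most $m^2$ and multiplies the sum of the absolute values of the coefficients by at most $2^{m+2}$. Since there are only four variables, the quotients are short.

Now let $T$ be a cover of size $k$. We build a derivation in three steps.

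(I) Any $B_X$ can be derived in at most $m$ lines. Indeed, for $j\notin X$ the division rule expresses $B_{X\cup\{j\}}$ through $B_X$ and $B_{\{j\}}$.

(II) Let $X\supseteq T$, $t=|X|$ and $j\notin X$. Then $\Gamma(j)\subseteq X$, because $T$ is a cover. Put $e=|\Gamma(j)|$ and
\[
R_{X,j}=D_{X\cup\{j\}}-(1-q^{t+1})D_X,\qquad \kappa=\frac{(q)_{t+1}}{(q)_1(q)_e(q)_{t-e}} .
\]
The Gaussian multinomial coefficient $\kappa$ is a short polynomial in $q$. By \eqref{eq:circle}, on the circle of $Y$ both $R_{X,j}$ and $\kappa\,C_jD_{X\setminus\Gamma(j)}$ equal
\[
-(q)_{t+1}\,\mathbf 1[j\in Y]\,\mathbf 1[X\cap Y=\emptyset].
\]
Apply the division rule to their difference, with the sets $\{j\}$, $\Gamma(j)$ and $X\setminus\Gamma(j)$. Together with (I), this derives $R_{X,j}$. Now add the vertices outside $T$ one at a time, and sum the corresponding $R_{X,j}$ with cofactors $(q)_m/(q)_{|X|+1}$. This derives
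\[
R=D_V-\frac{(q)_m}{(q)_k}D_T .
\]

(III) Put $g=D_T\,[m]!/[k]!$, a short polynomial. By \eqref{eq:circle} and \eqref{eq:r}, the expression $r\frac{(q)_m}{(q)_k}D_T-|g|^2$ vanishes on every circle. It is a Laurent polynomial in $q$ and $z_T$, so the division rule derives it. Adding $rR$, we derive $p_0=rD_V-|g|^2$, and then $2p_0$.

Let $p=p_0+\overline{p_0}=\Phi-2|g|^2$. Then $p^2+|p_0-\overline{p_0}|^2=|2p_0|^2$, and therefore
\[
F=\big(K\Pi-|2p_0|^2\big)+|p_0-\overline{p_0}|^2+(y+p)^2+|2(v-1)g|^2 .
\]
The first term is a short sum of squares by Proposition~\ref{prop:derive}.
\end{proof}

We turn to the converse. The next proposition is a version for automata of Scheiderer's argument \cite{Sch18}.

\begin{proposition}\label{prop:smooth}
If $f$ is the acceptance function of a general 1QFA, then near the identity of $G$ the function $F$ is a finite sum of squares of smooth real functions.
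\end{proposition}

\begin{proof}
Let the automaton be $(\rho,\Lambda,E)$. The powers of $\Lambda$ are bounded, so
\[
\Lambda^t(\rho)=\sum_j\lambda_j^tX_j+o(1)
\]
for finitely many matrices $X_j$ and numbers $\lambda_j$ of modulus one. Let $\widetilde G$ be the closure of $\{(\omega^t,(\lambda_j^t)_j):t\ge0\}$. It is a closed subgroup of a torus, and each of its points is a limit along some sequence $t\to\infty$. The projection $\pi:\widetilde G\to G$ is onto.

For $x=(\pi(x),(x_j)_j)\in\widetilde G$ put $\rho(x)=\sum_jx_jX_j$. This matrix depends smoothly on $x$. It is positive semidefinite, being a limit of density matrices. With $E_t=Z(\Lambda^*)^t(E)$, passing to the limit gives
\[
F(\pi(x)\,\omega^t)=\tr\big(E_t\,\rho(x)\big)\qquad\text{for all }x\in\widetilde G,\ t\ge0 .
\]
Choose $x_0$ at which the rank of $\rho(x)$ is largest. The rank is constant near $x_0$, so $\sqrt{\rho(x)}$ is smooth there. Choose a sequence of $t$ along which $\omega^t\to\pi(x_0)^{-1}$ and the bounded matrices $E_t$ converge, say to $E'\succeq0$. Then, in Frobenius norm,
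\[
F\big(\pi(x)\pi(x_0)^{-1}\big)=\big\|\sqrt{E'}\sqrt{\rho(x)}\big\|^2 .
\]
A surjective homomorphism of compact Lie groups is a submersion, so $\pi$ has a smooth local section through $x_0$. Composing with this section proves the claim.
\end{proof}

\begin{proposition}\label{prop:no1}
If $F$ is a finite sum of squares of smooth real functions near the identity, then the graph has a vertex cover of size at most $k$.
\end{proposition}

\begin{proof}
Use angles $q=e^{i\theta}$, $v=e^{i\varphi}$, $z_j=e^{i\theta_j}$. Write $F=\sum_lH_l^2$, and let $g_l=\partial H_l/\partial\varphi$ at $\varphi=0$.

On the circle of a union of edges we have $F=2\Phi\varphi^2+O(\varphi^4)$. So on such a circle, near the identity, every $H_l$ vanishes at $\varphi=0$ and $\sum_lg_l^2=2\Phi$. Hence all $g_l$ vanish there when the union of edges is nonempty. On the circle of $\emptyset$, equation \eqref{eq:r} gives
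\[
\sum_lg_l^2=4(m!)^2\theta^{2k}(1+o(1)).
\]
Thus each $g_l$ is $O(\theta^k)$ on this circle, and for some $l$ the coefficient of $\theta^k$ is nonzero.

Let $P(\theta,\theta_1,\dots,\theta_m)$ be the homogeneous part of degree $k$ in the Taylor series of this $g_l$. Put $p(Y)=P(1,\mathbf 1_Y)$. This is the coefficient of $\theta^k$ in $g_l$ on the circle of $Y$. So $p(\emptyset)\ne0$, while $p(Y)=0$ for every nonempty union of edges. Since $p$ has degree at most $k$ in the Boolean vector $\mathbf 1_Y$, we can write
\[
p(Y)=\sum_{|T|\le k}a_T\,\mathbf 1[T\cap Y=\emptyset].
\]
For a set $X$ of edges, let $Y(X)$ be their union. Then
\[
0\ne p(\emptyset)=\sum_X(-1)^{|X|}p(Y(X))=\sum_{|T|\le k}a_T\sum_{X:\,Y(X)\cap T=\emptyset}(-1)^{|X|}.
\]
The inner sum is zero unless every edge meets $T$. So some $T$ with $|T|\le k$ is a cover.
\end{proof}

\begin{theorem}\label{thm:exact}
From a graph with $2k$ vertices one can compute in polynomial time a WA for a function $f$ on $\{a\}^*$, polynomially bounded integers $n,S$, and a set $Q_a$, with the following properties.
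\begin{enumerate}
\item[(a)] If the graph has a vertex cover of size $k$, then $f$ is the acceptance function of a rational MO-1QFA with $n$ states, accepting set $Q_a$ and size at most $S$.
\item[(b)] Otherwise $f$ is not the acceptance function of any general 1QFA, whatever its number of states and its complex entries.
\end{enumerate}
Consequently, a deterministic exact learner for unary MO-1QFA implies $\mathrm{P}=\mathrm{NP}$, and a randomized one implies $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Part (a) follows from Propositions~\ref{prop:yes1} and~\ref{prop:build}, with transition matrix $U(\omega)$. Its entries have polynomial bit length because all exponents are polynomially bounded. Part (b) follows from Propositions~\ref{prop:smooth} and~\ref{prop:no1}.

Given a learner, run it for its allotted time, answering its queries from the WA. Accept if it outputs a valid general 1QFA that computes $f$. Both conditions can be checked in polynomial time. In case (a) we accept whenever the learner succeeds, and in case (b) we never accept.
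\end{proof}

\section{Approximate learning of MO-1QFA}

The obstruction in Section~3 is infinitesimal, so it says nothing about a learner that may make an error of $1/\mathrm{poly}(n)$. We now give a different reduction that tolerates such an error. It must also provide an efficient test that exposes a wrong hypothesis, since an equivalence test is no longer of use. We start from the hardness of the binary nearest codeword problem, stated in its syndrome form.

\begin{theorem}[{\cite[Chapter~7, Corollary~15]{OAI26}; see also \cite{Gao26}}]\label{thm:ncp}
There is a constant $\gamma>0$ for which the following promise problem is NP-hard under deterministic polynomial-time reductions. Given $a_1,\dots,a_m,t\in\Ft^m$ and an integer $1\le r\le m$, distinguish between
\begin{itemize}
\item[] \textsc{Yes}: $t$ is a sum of at most $r$ of the vectors $a_i$;
\item[] \textsc{No}: $t$ is not a sum of at most $m^\gamma r$ of them.
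\end{itemize}
\end{theorem}

We may assume that $t\neq0$ and that $m$ exceeds any constant we need, since other instances can be decided directly.

The idea is to encode each variable of an unsatisfiable parity system twice. The first copy sits behind a selector bit, so a small automaton can combine only a few such copies. The second is a noisy codeword, which can be read by a single character if $t$ has a short representation. Decoding with a sparse secret in this way is borrowed from Alekhnovich's cryptosystem \cite{Ale03}. The acceptance function expresses that some parity equation is violated. In the \textsc{Yes} case the second copies give this fact a short certificate. In the \textsc{No} case they are useless.

Set
\[
d=\lfloor m^{\gamma/6}\rfloor,\qquad K=d^2+1,\qquad B=2K-1,\qquad J=8B^2r .
\]
For large $m$ we have $dJ\le72d^5r\le m^\gamma r$. Take the $B\times B$ toroidal grid, which has $2B^2$ edges, and mark a vertex $v_0$. For an assignment $\sigma$ of bits to the edges, put
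\[
\delta_v(\sigma)=\mathbf 1[v=v_0]\oplus\bigoplus_{e\ni v}\sigma_e,\qquad \viol(\sigma)=\sum_v\delta_v(\sigma).
\]
The grid is connected. Hence $\sigma\mapsto(\delta_v)_v$ maps onto the vectors of odd weight, with fibres of equal size. For odd $k\le B^2$, let $\nu_k$ be the uniform distribution on the assignments with $\viol(\sigma)=k$.

\begin{algo}[Reduction from nearest codeword]\label{alg:two}\leavevmode
\begin{enumerate}
\item Let $G=\Ft^D$. An element $u\in G$ lists, for each edge $e$, a selector $p_e\in\Ft$, two vectors $b_e^0,b_e^1\in\Ft^m$, and a matrix $x_e\in\Ft^{J\times m}$. Define the bits
\[
\sigma_e=\langle t,b_e^{p_e}\rangle,\qquad z_{e,j,i}=x_{e,j,i}\oplus\langle a_i,b_e^{p_e}\rangle,
\]
and the integers $c_{e,i}=\sum_{j=1}^Jz_{e,j,i}$.
\item Put
\[
F(u)=J\big(\viol(\sigma)-1\big)+2\sum_e\Big(r+\sum_{i=1}^mc_{e,i}(c_{e,i}-1)\Big).
\]
\item For $w\in\{0,1\}^*$, let $u(w)\in G$ be the sum of the consecutive $D$-bit blocks of $w$, the last one padded with zeros. Output a WA for $f(w)=F(u(w))/Z$, where $Z=m^{O(1)}$ is fixed in Proposition~\ref{prop:yes2}.
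\item For an assignment $\sigma$, define a distribution $\mu_\sigma$ on $G$ by treating the edges independently. Choose $p_e$ and $b_e^{1-p_e}$ uniformly. Choose $b_e^{p_e}$ uniformly subject to $\langle t,b_e^{p_e}\rangle=\sigma_e$. Set $x_{e,j,i}=\langle a_i,b_e^{p_e}\rangle$. Then \emph{erase} one uniformly chosen cell in each column of $x_e$, replacing it by a fresh uniform bit.
\item Put $\varepsilon=J/(16KZ)$, $\tau=1+\lceil4/\varepsilon^2\rceil$, $L=\tau D$, and $k_l=(2l-1)^2$. Define $\mu$ on $\{0,1\}^L$ as follows. Draw $l$ uniformly from $\{1,\dots,K\}$, then $\sigma\sim\nu_{k_l}$, then $u\sim\mu_\sigma$, and finally $w$ uniformly subject to $u(w)=u$.
\end{enumerate}
\end{algo}

Call a function $G\to\{0,1\}$ a \emph{local bit} if there are at most four selectors such that it is affine for each setting of them. Thirty-two times a local bit is an integer combination of $O(1)$ characters, with coefficients $O(1)$.

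All $\delta_v$ and $z_{e,j,i}$ are local bits. So the Fourier expansion of $F$ has polynomially many terms and can be computed in polynomial time. The WA in Step~3 keeps one coordinate for each of these characters and each position modulo $D$. By Gaussian elimination, $\mu$ can be sampled in polynomial time, up to an exponentially small error that we ignore. On the support of $\mu_\sigma$ every $c_{e,i}$ is $0$ or $1$, and hence
\begin{equation}\label{eq:support}
F(u)=J\big(\viol(\sigma)-\tfrac12\big).
\end{equation}

\begin{proposition}\label{prop:yes2}
One can compute, without a witness, numbers $Z,n,S\le m^{O(1)}$ and a set $Q_a$ such that in the \textsc{Yes} case $f$ is the acceptance function of a rational MO-1QFA with $n$ states, accepting set $Q_a$ and size at most $S$.
\end{proposition}

\begin{proof}
Let $t=\sum_{i\in I}a_i$ with $|I|\le r$. Fix a row $j$. Form a list of bits $\beta_1,\beta_2,\dots$ by going through the vertices $v$ and writing, for each, first $\delta_v$ and then all $z_{e,j,i}$ with $e\ni v$ and $i\in I$. The parity of the bits written for $v$ is
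\[
\mathbf 1[v=v_0]\oplus\bigoplus_{e\ni v}\bigoplus_{i\in I}x_{e,j,i},
\]
which involves no selector. Hence every prefix parity $\pi_l=\beta_1\oplus\dots\oplus\beta_l$ is a local bit. Each edge occurs at two vertices, so the parity of the whole list is $1$.

Summing the identities $\pi_l=\pi_{l-1}+\beta_l-2\pi_{l-1}\beta_l$, with $\pi_0=0$, gives
\[
\viol(\sigma)-1+2\sum_e\sum_{i\in I}z_{e,j,i}=2\sum_l(\pi_{l-1}\beta_l)^2 .
\]
Add the left sides over all $j$ and subtract the result from $F$. What remains is
\[
2\sum_e\Big(r-|I|+\sum_{i\in I}(c_{e,i}-1)^2+\sum_{i\notin I}\sum_{j\ne j'}(z_{e,j,i}z_{e,j',i})^2\Big).
\]
Thus $2^{20}F$ is a short sum of squares whose coefficients have polynomial magnitude. It has the form \eqref{eq:sos} with both $s$ and $A$ at most $m^{O(1)}$. Put $Z=s^3A^2/2^{20}$, and take $U$ and $\psi_0$ from Proposition~\ref{prop:build}.

Finally, adjoin a counter modulo $D$ that starts at $0$, and let $e_0,\dots,e_{D-1}$ be the standard basis of $G$. The letter $y\in\{0,1\}$ acts by the unitary map
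\[
\psi\otimes|c\rangle\mapsto U(ye_c)\psi\otimes|c+1\rangle .
\]
Acceptance ignores the counter. This MO-1QFA has $n=D(4s^2+2s)$ states and computes $f$.
\end{proof}

For the \textsc{No} case we proceed in three steps. We replace an arbitrary hypothesis by squares with few Fourier terms. We then construct a signed test that is nonnegative on squares of low degree in $\sigma$. Finally we show that averaging over $\mu_\sigma$ turns the first kind of square into the second.

The first step is in the spirit of the simulation of classical streaming algorithms by linear sketches \cite{LNW14,HLY19}, from which we take the splitting of $u$ into random summands. Write $\chi_\alpha(u)=(-1)^{\langle\alpha,u\rangle}$. A function from $G$ to a Hilbert space is \emph{$M$-sparse} if it has at most $M$ nonzero Fourier coefficients. Norms of matrices below are Frobenius norms.

\begin{proposition}\label{prop:sketch}
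Let $h$ be the acceptance function of a general 1QFA with $N$ states. Let $\bar h(u)$ be the average of $h(w)$ over the words of length $\tau D$ with $u(w)=u$. For every integer $M\ge1$ there is a random $M$-sparse function $\Psi$, with $\|\Psi(u)\|^2\le N^3$ always, such that for all $u$
\[
\big|\bar h(u)-\Ex\|\Psi(u)\|^2\big|\le\frac2{\sqrt{\tau-1}}+\frac{N^3}M .
\]
\end{proposition}

\begin{proof}
For $y\in G$, let $\Lambda_y$ be the channel applied while the block $y$ is read. On functions $X:G\to\mathbb{C}^{N\times N}$, multiplied and ordered pointwise, define
\[
(\mathcal TX)(u)=\Ex_{y}\,\Lambda_y^*\big(X(u+y)\big).
\]
This map is unital and completely positive. Put $E_1(u)=\Lambda_u^*(E)$ and $E_{j+1}=\mathcal TE_j$. Then $0\preceq E_j\preceq I$ and $\bar h(u)=\tr(\rho E_\tau(u))$.

Let $R_j=\sqrt{E_j}$ and $X_j=\mathcal TR_j$. Kadison's inequality gives $X_j^2\preceq E_{j+1}$. The square root is operator monotone, so $0\preceq X_j\preceq R_{j+1}$ (see \cite{Bha07} for both facts). Thus $\Delta_j=R_{j+1}-X_j$ satisfies $0\preceq\Delta_j\preceq I$.

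Fix $u$. For $1\le j\le\tau$ define the positive unital functional
\[
\phi_j(X)=\tr\big(\rho\,(\mathcal T^{\tau-j}X)(u)\big).
\]
Then $\phi_j=\phi_{j+1}\circ\mathcal T$ and $\phi_j(E_j)=\bar h(u)$. The following sum telescopes:
\[
\sum_{j=1}^{\tau-1}\phi_{j+1}(\Delta_j)=\phi_\tau(R_\tau)-\phi_1(R_1)\le1 .
\]
We have $E_{j+1}-X_j^2=R_{j+1}\Delta_j+\Delta_jX_j$ and $\Delta_j^2\preceq\Delta_j$. By the Cauchy--Schwarz inequality,
\[
|\bar h(u)-\phi_{j+1}(X_j^2)|\le2\sqrt{\phi_{j+1}(\Delta_j)} .
\]
For a uniformly random $j\in\{1,\dots,\tau-1\}$, the mean of the right side is at most $2/\sqrt{\tau-1}$.

Feed the automaton $\tau-j-1$ uniformly random blocks. Let $y$ be their sum and $\rho'$ the resulting state, and put $\Psi_0(u)=X_j(u+y)\sqrt{\rho'}$. For fixed $j$, the mean of $\|\Psi_0(u)\|^2$ is $\phi_{j+1}(X_j^2)$. The distribution of $(j,y,\rho')$ does not depend on $u$. So $\Ex\|\Psi_0(u)\|^2$ is within $2/\sqrt{\tau-1}$ of $\bar h(u)$ for every $u$.

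Next we bound the Fourier coefficients. We have $\widehat{X_j}(\alpha)=L_\alpha(\widehat{R_j}(\alpha))$, where $L_\alpha=\Ex_y\chi_\alpha(y)\Lambda_y^*$. As an $N^2\times N^2$ matrix, $\Lambda_y^*$ has the same norm as the Choi matrix of $\Lambda_y$. That matrix is positive semidefinite with trace $N$, so its norm is at most $N$. Parseval's identity gives
\[
\sum_\alpha\|L_\alpha\|^2\le N^2,\qquad \sum_\alpha\|\widehat{R_j}(\alpha)\|^2\le N .
\]
By Cauchy--Schwarz,
\[
W:=\sum_\alpha\|\widehat{\Psi_0}(\alpha)\|\le\sum_\alpha\|\widehat{X_j}(\alpha)\|\le N^{3/2}.
\]

Finally we sample Fourier coefficients, as in \cite{BS92}. Draw $M$ independent indices $\alpha$ with probabilities $\|\widehat{\Psi_0}(\alpha)\|/W$. Let $\Psi$ be the average of the corresponding functions $W\chi_\alpha\widehat{\Psi_0}(\alpha)/\|\widehat{\Psi_0}(\alpha)\|$; if $W=0$, let $\Psi=0$. Then $\|\Psi(u)\|\le W$. Given $\Psi_0$, the mean of $\|\Psi(u)\|^2$ is $(1-1/M)\|\Psi_0(u)\|^2+W^2/M$, which is within $N^3/M$ of $\|\Psi_0(u)\|^2$.
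\end{proof}

For the second step, let $\lambda_1,\dots,\lambda_K$ be the Lagrange weights that satisfy $\sum_l\lambda_lp(k_l)=p(0)$ for every real univariate polynomial $p$ of degree at most $K-1=d^2$. For a function $g$ of $\sigma$ put
\[
\mathcal L(g)=\sum_{l=1}^K\lambda_l\,\Ex_{\sigma\sim\nu_{k_l}}g(\sigma).
\]
Thus $\mathcal L$ extrapolates to the impossible situation in which no equation is violated. On low degrees it is Grigoriev's functional \cite{Gri01}. We need it to be a bounded combination of samplable distributions; for such bounded representations see \cite{LRS15,LPWY16}.

For a set $U$ of edges write $\chi_U(\sigma)=(-1)^{\sum_{e\in U}\sigma_e}$. A \emph{square of degree $d$} is a function $\|\sum_{|U|\le d}\chi_U(\sigma)\,\xi_U\|^2$ with vectors $\xi_U$.

\begin{proposition}\label{prop:test}
We have $|\lambda_l|\le2$ for all $l$, and $\mathcal L$ is nonnegative on squares of degree $d$.
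\end{proposition}

\begin{proof}
The weights are given by $\lambda_l^{-1}=\prod_{j\le K,\,j\ne l}(1-k_l/k_j)$. The factors $1-k_l/k_j$ with $j>K$ lie in $(0,1)$. Differentiating $\cos(\pi x/2)=\prod_{j\ge1}(1-x^2/k_j)$ at $x=2l-1$, we obtain
\[
|\lambda_l|^{-1}\ge\Big|\prod_{j\ge1,\,j\ne l}(1-k_l/k_j)\Big|=\frac{\pi(2l-1)}4>\frac12 .
\]

Let $|U|\le2d$. Suppose first that $U$ is not the edge boundary of a set of vertices. Then some cycle meets $U$ in an odd number of edges. Flipping $\sigma$ along this cycle preserves every $\nu_k$ and negates $\chi_U$. So $\mathcal L(\chi_U)=0$.

Now suppose that $U$ is a boundary. Each row and each column of the grid is a cycle, so it contains an even number of edges of $U$. Hence at most $d$ rows and at most $d$ columns contain such an edge. Every row meets every column and $B>d$, so all the other rows and columns lie on the same side of $U$. The opposite side, which we call $V(U)$, has at most $d^2$ vertices. Moreover,
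\[
\chi_U(\sigma)=(-1)^{\mathbf 1[v_0\in V(U)]}\prod_{v\in V(U)}(1-2\delta_v).
\]
Under $\nu_k$ the violated vertices form a uniform $k$-subset. A product of $j$ distinct bits $\delta_v$ therefore has mean $\binom kj/\binom{B^2}j$. For $1\le j\le d^2$ this is a polynomial in $k$ of degree $j$ that vanishes at $0$. It follows that $\mathcal L(\chi_U)=(-1)^{\mathbf 1[v_0\in V(U)]}$.

Call two sets $U,U'$ of at most $d$ edges equivalent if $U\triangle U'$ is a boundary. In a class with representative $U_0$,
\[
V(U\triangle U')=V(U\triangle U_0)\,\triangle\,V(U'\triangle U_0),
\]
because the right side has boundary $U\triangle U'$ and at most $2d^2<B^2-d^2$ vertices. So the matrix $(\mathcal L(\chi_U\chi_{U'}))_{U,U'}$ is block diagonal, and each block is the outer product of a sign vector with itself. It is therefore positive semidefinite.
\end{proof}

\begin{proposition}\label{prop:restrict}
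Assume the \textsc{No} case. Let $\Psi$ be $M$-sparse with $\|\Psi(u)\|^2\le N^3$ for all $u$, and put $g(\sigma)=\Ex_{u\sim\mu_\sigma}\|\Psi(u)\|^2$. Then
\[
\mathcal L(g)\ge-2KN^3M^22^{-d}.
\]
\end{proposition}

\begin{proof}
Let $\zeta$ record the selectors and the positions of the erased cells. Its distribution does not depend on $\sigma$. Given $\zeta$ and $\sigma$, the point $u$ is uniform on a coset of a subspace $H_\zeta$. This subspace consists of arbitrary changes to the unselected vectors and the erased cells, together with changes of the selected vectors within $t^\perp$ and the matching changes of the other cells.

Write the component of $\beta\in G$ at the edge $e$ as $(\beta_e^{\rm sel},\beta_e^0,\beta_e^1,Y_e)$. Then $\beta\in H_\zeta^\perp$ exactly when, for every $e$,
\begin{equation}\label{eq:perp}
\beta_e^{1-p_e}=0,\qquad Y_e\text{ is zero on the erased cells},\qquad
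\beta_e^{p_e}+\sum_{j,i}Y_{e,j,i}\,a_i\in\{0,t\}.
\end{equation}
In that case $\chi_\beta(u)=\pm\chi_U(\sigma)$. Here $U$ is the set of edges at which the last expression equals $t$, and the sign depends only on $\beta$ and $\zeta$.

Call $\beta$ \emph{wide} if $(\beta_e^0,\beta_e^1)\ne0$ for more than $d$ edges, or if some $Y_e$ has more than $dJ$ nonzero columns. By the first two conditions in \eqref{eq:perp}, a fixed wide $\beta$ lies in $H_\zeta^\perp$ with probability at most
\[
\max\{2^{-d},(1-1/J)^{dJ}\}=2^{-d}.
\]
Suppose instead that $\beta\in H_\zeta^\perp$ is not wide. At an edge with $\beta_e^0=\beta_e^1=0$, the last expression in \eqref{eq:perp} is a sum of at most $dJ\le m^\gamma r$ of the $a_i$. In the \textsc{No} case it cannot be $t$. Hence $|U|\le d$.

Call $\zeta$ \emph{good} if no wide sum $\alpha+\alpha'$ of two elements of the Fourier support of $\Psi$ lies in $H_\zeta^\perp$. This fails with probability at most $M^22^{-d}$. Split the support into classes modulo $H_\zeta^\perp$, and choose a representative $\alpha_{\mathcal C}$ in each class $\mathcal C$. Averaging over $H_\zeta$ removes the cross terms between classes, so
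\[
\Ex\big[\|\Psi(u)\|^2\,\big|\,\zeta,\sigma\big]=\sum_{\mathcal C}\Big\|\sum_{\alpha\in\mathcal C}\chi_{\alpha+\alpha_{\mathcal C}}(u)\,\widehat\Psi(\alpha)\Big\|^2,
\]
where $u$ on the right is any point of the coset. For good $\zeta$ this is a sum of squares of degree $d$, on which $\mathcal L$ is nonnegative. For every $\zeta$ its values lie in $[0,N^3]$, so $\mathcal L$ is at least $-2KN^3$ on it. Averaging over $\zeta$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:gap}
There is a constant $c>0$ with the following property. From an instance of Theorem~\ref{thm:ncp}, Algorithm~\ref{alg:two} computes in polynomial time a WA for a function $f$ on $\{0,1\}^*$, a set $Q_a$, polynomially bounded numbers $n,S,L,1/\varepsilon$, and a polynomial-time sampler for a distribution $\mu$ on $\{0,1\}^L$, such that:
\begin{enumerate}
\item[(a)] in the \textsc{Yes} case, $f$ is the acceptance function of a rational MO-1QFA with $n$ states, accepting set $Q_a$ and size at most $S$;
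\item[(b)] in the \textsc{No} case, the acceptance function $h$ of every general 1QFA with at most $2^{n^c}$ states satisfies $\Ex_{w\sim\mu}|h(w)-f(w)|\ge2\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:yes2}. For (b), let the hypothesis have $N\le2^{d/12}$ states, and take $M=\lceil2^{d/3}\rceil$. Put
\[
g_f(\sigma)=\Ex_{u\sim\mu_\sigma}F(u)/Z,\qquad g_h(\sigma)=\Ex_{u\sim\mu_\sigma}\bar h(u).
\]
By \eqref{eq:support} and the definition of the weights $\lambda_l$,
\[
\mathcal L(g_f)=-\frac J{2Z}=-8K\varepsilon .
\]
By Propositions~\ref{prop:sketch}, \ref{prop:test} and~\ref{prop:restrict},
\[
\mathcal L(g_h)\ge-2K\Big(\frac2{\sqrt{\tau-1}}+\frac{N^3}M+N^3M^22^{-d}\Big)\ge-2K\big(\varepsilon+5\cdot2^{-d/12}\big)\ge-4K\varepsilon .
\]
The last step holds for large $m$, because $1/\varepsilon\le m^{O(1)}$. On the other hand, $|\lambda_l|\le2$ and $\mu$ gives each $l$ probability $1/K$. Therefore
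\[
4K\varepsilon\le\mathcal L(g_h)-\mathcal L(g_f)\le2K\,\Ex_{w\sim\mu}|h(w)-f(w)| .
\]
Finally, $m\le n\le m^{O(1)}$, so $n^c\le d/12$ for a suitable constant $c>0$ and all large $m$.
\end{proof}

The exponential gap lets us include hypotheses that are too large to write down as matrices. A \emph{circuit hypothesis} is a general 1QFA whose initial state, channels and final measurement are given by quantum circuits. Its \emph{memory} is the number of qubits kept from one letter to the next.

\begin{theorem}\label{thm:approx}
If MO-1QFA over two letters have a randomized approximate learner, then $\mathrm{NP}=\mathrm{RP}$. If they have a quantum polynomial-time approximate learner that outputs a circuit hypothesis with at most $n^c$ qubits of memory, then $\mathrm{NP}\subseteq\mathrm{BQP}$. Both statements hold even if the learner is given a WA of polynomial size for $f$ and the sampler for $\mu$.
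\end{theorem}

\begin{proof}
Run the learner for its allotted time on the output of Algorithm~\ref{alg:two}. Reject if it does not return a valid hypothesis. An explicit hypothesis has polynomially many states, which is fewer than $2^{n^c}$ for large $n$. A permitted circuit hypothesis has at most $2^{n^c}$ states by definition.

Estimate $\Ex_\mu|h-f|$ within $\varepsilon/4$, with failure probability at most $1/100$, from $O(\varepsilon^{-2})$ sampled words. For an explicit hypothesis, compute each $h(w)$ exactly. For a circuit hypothesis, estimate it by polynomially many runs. Accept if the estimate is below $3\varepsilon/2$.

By Theorem~\ref{thm:gap}, we accept with probability above $3/5$ in the \textsc{Yes} case, and at most $1/100$ in the \textsc{No} case. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$ or $\mathrm{NP}\subseteq\mathrm{BQP}$, respectively. The first inclusion implies $\mathrm{NP}=\mathrm{RP}$, by the self-reducibility of satisfiability.
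\end{proof}

\begin{remark}
The polynomial factor in Theorem~\ref{thm:ncp} is more than we need for explicit hypotheses. For those it is enough to take $d=\lceil(\log m)^{1.1}\rceil$, and a factor $(\log m)^6$ then suffices. The older quasi-polynomial reduction of Arora, Babai, Stern and Sweedyk \cite{ABSS97} provides such a factor. On its own, it already excludes approximate learners unless NP has randomized quasi-polynomial-time algorithms.
\end{remark}

\section{Concluding remarks}

We have answered the questions of \cite{Qiu24} about membership queries, equivalence queries and weighted automata, when the queries refer to acceptance probabilities. These tools learn the behaviour of an MO-1QFA in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, they cannot produce a one-way quantum automaton with that behaviour in polynomial time. This holds for exact learning over one letter, and for inverse-polynomial error over two. Under the same assumption, any oracle that replaces $\boldsymbol{AD}$ must supply something that cannot be computed efficiently from the acceptance function.

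Our results are worst-case statements, and several problems remain. The error in Theorem~\ref{thm:approx} is inverse polynomial, and we do not know whether proper learning stays hard for a small constant error. The hypothesis must reproduce probabilities, so the theorems do not address learning only the language defined by a cut-point. They also do not cover two-way or postselected automata as hypotheses. Finally, consider the oracle that returns the probability of each basis state but no phases. It is the direct quantum analogue of Tzeng's oracle and lies between $\boldsymbol{AP}$ and $\boldsymbol{AD}$. Our reductions cannot simulate it, because it reveals the individual squares in \eqref{eq:sos}. It would be interesting to know whether it allows proper learning in polynomial time.

\end{document}
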